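# The Price of Not Knowing the Scoring Rule in Bayesian Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected loss reduction lets an active learner tailor its queries to a proper scoring rule, but data are often labeled before the rule is known. We determine what this costs in the worst case, for well-specified Bayesian models on finite pools with $K$ classes. We ask for one strategy that, for every $[0,1]$-valued proper score, comes within $\varepsilon$ in expectation of the best $n$-label strategy tailored to that score. For small $\varepsilon$, the necessary and sufficient number of labels is
$$n\cdot\min\{\sqrt K\,\varepsilon^{-(1-1/K)},\ \varepsilon^{-2}\}$$
up to factors polylogarithmic in $K/\varepsilon$. The upper bound is independent of the model and of the pool size. It is attained by drawing scores at random from a suitable distribution, running a tailored learner for each, and pooling the labels. In contrast, for fixed $K$, optimizing any single strictly proper score, greedily or with full look-ahead, can require order $n\varepsilon^{-2}$ labels. The results concern label counts, not computation.

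## I. Introduction

Expert labels are expensive, and active learning tries to spend them where they matter. What matters depends on how predictions will be judged. The BEMPS framework of Tan, Du and Buntine [1], [2] makes this explicit: it acquires the label with the largest expected improvement in a chosen strictly proper score. Its authors present the freedom to match the score to the task as a main advantage. Their convergence theorem, however, is the same for every score, so it does not measure what the matching is worth.

The question matters because a labeled set usually outlives the loss for which it was collected. Misclassification costs are revised, and different users act on the same predictions. There are infinitely many proper scores, and each may call for its own queries. How many labels does it take to serve all of them as well as $n$ tailored labels serve each one?

We answer this up to logarithmic factors, for every $n$ and every number of classes. Our contributions are as follows.

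1. **The worst-case price.** For $[0,1]$-valued scores and additive error $\varepsilon$ in expected score, the budget must grow by the factor $\tilde\Theta(\min\{\sqrt K\varepsilon^{-(1-1/K)},\varepsilon^{-2}\})$ (Theorem III.1). This is about $\varepsilon^{-1/2}$ for two classes and $\varepsilon^{-2/3}$ for three.
2. **Reuse of actively acquired labels.** Take any finite family of $[0,1]$-valued proper scores, each with its own acquisition strategy, such as BEMPS. Pooling $T$ runs, drawn from a suitable distribution, matches every member on its own score up to $\tilde O(\sqrt K/T)$. For fixed $K$ the error is $\tilde O(T^{-K/(K-1)})$. The size of the family is irrelevant (Theorem III.2).
3. **A limit on every single score.** For each strictly proper score there are problems on which both BEMPS and the optimal adaptive strategy for that score need a factor $\Omega(\varepsilon^{-2})$ (Theorem V.1). This covers CoreMSE, CoreLog and any fixed strictly proper average of scores.

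## II. Related Work

**Loss-driven acquisition:** Expected error reduction [3], its convergent modification [4], BEMPS [1], [2] and EPIG [5] each optimize one loss. Huang et al. [6] extend the approach to weighted Bregman losses and show experimentally that a mismatched loss is costly. Analyses of myopic acquisition [7], [8] compare a greedy strategy with the optimal one for the same objective. Poor reusability of actively acquired data has been observed when the model changes [9]. We know of no earlier determination of the label cost of changing the loss.

**Omniprediction:** An omnipredictor [10] is good for many losses at once. With passively sampled binary labels, handling all bounded proper losses costs only logarithmic factors over one loss in the worst case [11], [12]; see [13] for multiclass results. Closest to our work, Gibbs and Tibshirani [12] combine predictors trained for a grid of cost thresholds. In our setting such a grid gives a factor $O(1/\varepsilon)$ for $K=2$, and an elementary tangent approximation improves this to $O(\varepsilon^{-1/2})$. Both arguments rely on binary scores being mixtures of threshold scores, which fails for $K\ge3$.

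**Comparison of experiments:** We ask for a small combination of experiments that approximately dominates each member of a family in Blackwell's order [14]. Beyond two states this order is not a lattice [15]. The standard entropy-increment argument gives a factor $O(\log K/\varepsilon^2)$. We include it, and claim novelty for the faster rates and the matching lower bounds.

**Borrowed techniques:** We infer a belief from decisions made on other tasks, as in apprenticeship learning. There, rates of order $T^{-1/2}$ are known for arbitrary demonstrators and $T^{-1}$ for optimal ones [16]–[18]. Our demonstrators hold different beliefs, so the fast rates do not apply. We use a Gibbs distribution as in Bayesian inverse reinforcement learning [19], and the lazy resampling of [20]. The down-weighting of influential tasks is modeled on leverage-score reweighting [21]. The convex sets in Lemma III.4 are symmetric versions of zonoid-trimmed regions [22].

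## III. Acquisition for All Proper Scores

We first recall expected loss reduction and proper scoring rules. We then state the main theorem and prove its upper bound.

### A. Expected Loss Reduction

A *problem* consists of a prior on a finite set $\Theta$, a finite pool $U$, a fully conditional model $p(y|\theta,x)$ with $K\ge2$ classes, and a target distribution $p(x')$ on $U$. The parameter $\theta$ is drawn from the prior. Given $\theta$, labels are independent, including those of repeated queries.

A *strategy* with budget $n$ makes at most $n$ adaptive, possibly randomized, queries and returns labeled data $L$. The test input $X\sim p(x')$ is independent of $\theta$ and $L$, and $Y$ is a fresh label of $X$.

We write $\Delta_K$ for the probability simplex and $|\cdot|$ for the $\ell_1$ norm or the mass of a measure. The letters $c,C$ denote positive absolute constants.

A scoring rule is a Borel map assigning to a forecast $p$ a vector $S(p)$ with coordinates $S(p,y)$. It is *proper* if $\langle q,S(p)\rangle\le\langle q,S(q)\rangle=:G(q)$ for all $p,q\in\Delta_K$ [23]. BEMPS greedily reduces
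$$Q_S(L)=\mathbb E_{p(x')}\big[\mathbb E_{p(\theta|L)}G(p(\cdot|\theta,x'))-G(p(\cdot|L,x'))\big].$$
For a strategy $\pi$, the expectation of $Q_S(L)$ is a constant minus the *value*
$$V_S(\pi)=\mathbb E\,G(p(\cdot|L,X)).$$
Let $\mathrm{OPT}_S(n)$ be the largest value attainable with budget $n$. By Jensen's inequality, additional data never lower the value.

### B. Proper Scoring Rules and Universal Strategies

Let $\mathcal S_K$ be the set of proper scores with values in $[0,1]$. It contains the rescaled Brier score. It also contains the score of every finite decision problem with utilities in $[0,1]$, where $S(p)$ is the utility vector of a best action under $p$.

For $S\in\mathcal S_K$, extend $G$ to $\mathbb R^K$ by $G(\lambda)=\sup_p\langle\lambda,S(p)\rangle$. This function is sublinear and 1-Lipschitz. For nonzero $\lambda\ge0$, the vector $S(\lambda):=S(\lambda/|\lambda|)$ is a subgradient at $\lambda$. The Bregman divergence
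$$B(q,\lambda)=G(q)-\langle q,S(\lambda)\rangle$$
is nonnegative, sublinear and 1-Lipschitz in $q$, and is at most 1 on $\Delta_K$. The *Jensen gap* of a finite measure $M$ on $\Delta_K$ is
$$\Gamma(M;G)=\int G\,dM-G\Big(\int q\,dM(q)\Big).$$
It scales linearly with $M$, and is unchanged if $G$ is replaced by $B(\cdot,\lambda)$.

Call $\pi$ *$(n,\varepsilon)$-universal* if
$$V_S(\pi)\ge \mathrm{OPT}_S(n)-\varepsilon\qquad\text{for all }S\in\mathcal S_K .$$
Restricting to strictly proper scores gives the same notion, since any score can be mixed with an arbitrarily small amount of Brier score. Let $\kappa_n(K,\varepsilon)$ be the infimum of those $T$ for which every $K$-class problem has an $(n,\varepsilon)$-universal strategy with budget $Tn$.

**Theorem III.1 (Price of universality).** *There is an absolute $\varepsilon_0>0$ such that, for all $n\ge1$, $K\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
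$$\frac{c\,\kappa^*}{\log^4(1/\varepsilon)}\le\kappa_n(K,\varepsilon)\le C\kappa^*\log^{11}(K/\varepsilon),\qquad \kappa^*=\min\{\sqrt K\,\varepsilon^{-(1-1/K)},\ \varepsilon^{-2}\}.$$

We have not optimized the logarithms.

### C. Pooling Runs with Random Scores

**Algorithm 1: $\mathrm{Pool}(D,T)$**

*Require:* strategies $\pi_1,\dots,\pi_J$ with budget $n$, and a distribution $D$ on $\{1,\dots,J\}$.

1. Draw $I_1,\dots,I_T$ independently from $D$.
2. For each distinct index $j$ drawn, run $\pi_j$ from scratch.
3. Return all the labels obtained.

**Theorem III.2 (Pooling).** *Fix a problem, scores $S_1,\dots,S_J\in\mathcal S_K$, arbitrary strategies $\pi_1,\dots,\pi_J$ with budget $n$, and $T\ge2$. There is a distribution $D$ such that, for every $j$,*
$$V_{S_j}(\pi_j)-V_{S_j}(\mathrm{Pool}(D,T))\le C\min\Big\{\sqrt{\frac{\log K}{T}},\ \frac{\sqrt{K\log K\log T}}{T},\ \frac{K^4\log^7T}{T^{K/(K-1)}}\Big\}.$$

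*Proof of the upper bound in Theorem III.1.* The functions $G$ are uniformly bounded and Lipschitz on $\Delta_K$, so they have a finite $\varepsilon/4$-net in the uniform norm. Apply Theorem III.2 to the scores of this net and their optimal strategies. It suffices to make its right side at most $\varepsilon/2$.

If $K\ge\log(1/\varepsilon)$, then $\varepsilon^{-1}\le e\,\varepsilon^{-(1-1/K)}$, and the first two bounds allow $T\le C\kappa^*\log(K/\varepsilon)$. Otherwise the third allows $T\le C\varepsilon^{-(1-1/K)}\log^{11}(1/\varepsilon)$. ∎

The rest of this section proves Theorem III.2. Since extra data do not hurt, we may assume $T=2m$ with $m\ge2$.

**Choice of $D$.** Let $\eta_j(D)$ be the left side in the theorem, which is a polynomial in $D$. Map $D$ to the Euclidean projection of $D+(\eta_j(D))_j$ onto the simplex. By Brouwer's theorem this map has a fixed point $D$. It satisfies $\sum_j\eta_j(D)(D'_j-D_j)\le0$ for all distributions $D'$. Hence
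$$\eta_j(D)=\eta:=\max_k\eta_k(D)\qquad\text{whenever }D_j>0 .$$
We fix this $D$, discard the indices outside its support, and assume $\eta>0$. It remains to bound $\eta$.

**Notation.** Let $Z_j$ be the record of one run of $\pi_j$, the runs being independent given $\theta$. Put $\omega=(\theta,X,Y,(Z_j)_j)$. It takes finitely many values and is independent of the indices $I_t$.

| Notation | Description |
|---|---|
| $G_j,\ B_j$ | the convex function and divergence of $S_j$ |
| $v_j$ | the vector $S_j(p(\cdot\mid Z_j,X))$, so that $V_{S_j}(\pi_j)=\mathbb E\,v_j(Y)$ |
| $\mathcal F_t$ | the $\sigma$-field generated by $X$ and $(I_u,Z_{I_u})_{u\le t}$ |
| $p_t$ | the law of $Y$ given $\mathcal F_t$ |
| $e_t$ | $\mathbb E\,\mathrm{KL}(p_{t+1}\Vert p_t)$ |

The chain rule and Pinsker's inequality give
$$\sum_{t<T}e_t\le\log K,\qquad \mathbb E|p_{t+1}-p_t|^2\le2e_t. \tag{1}$$

**The first bound.** Let $i=I_{t+1}$ with $t<T$. The field $\mathcal F_{t+1}$ contains $Z_i$, whereas $p_t$ is independent of $i$. Therefore
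$$\eta\le\mathbb E[v_i(Y)-G_i(p_t)]\le\mathbb E[G_i(p_{t+1})-G_i(p_t)]\le\sqrt{2e_t}. \tag{2}$$
By (1), some $t$ has $e_t\le(\log K)/T$.

### D. A Forecast That Rarely Changes

The posterior may move after every run, which limits the argument above. We now build a random forecast that a new run rarely changes.

Fix weights $\beta_j\in[0,1]$. For $\lambda\in(0,\infty)^K$ put
$$r_j(\lambda)=G_j(\lambda)-\langle\lambda,v_j\rangle\in[0,|\lambda|],\qquad F_t(\lambda)=\frac{|\lambda|}{m}+\sum_{u\le t}\beta_{I_u}r_{I_u}(\lambda).$$
Thus $r_j(\lambda)$ is the regret of the $j$-th tailored forecast under the unnormalized belief $\lambda$. Let $\nu_t$ have density $e^{-F_t}/W_t$ on the orthant. Its normalizing constant satisfies
$$(t+1)^{-K}\le W_t\le m^K. \tag{3}$$

Draw $\lambda_t\sim\nu_t$. Say that run $u>t$ *rejects* $\lambda_t$ if a fresh uniform variable on $[0,1]$ exceeds $\exp(-\beta_{I_u}r_{I_u}(\lambda_t))$. Let $A_t$ be the event that run $t+1$ rejects $\lambda_t$. All auxiliary randomness is independent of $\omega$ and the indices.

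**Lemma III.3 (Transfer to a new score).** *Let $m\le t<u\le T$ and $i=I_{t+1}$. Then*
$$\mathbb E\big[\beta_i\,(v_i(Y)-S_i(\lambda_t,Y))\big]\le m^{-2}+\mathbb E\big[\beta_i\mathbf 1_{A_t}B_i(p_u,\lambda_t)\big].$$

*Proof.* Set $\lambda'=\lambda_t$ off $A_t$, and draw $\lambda'$ afresh from $\nu_{t+1}$ on $A_t$. The accepted part has density $e^{-F_{t+1}}/W_t$, which is proportional to that of $\nu_{t+1}$. So, given $\omega$ and the indices, $\lambda'$ has law $\nu_{t+1}$.

The function $F=F_{t+1}$ is Lipschitz and grows at least linearly. Integrating along the $y$-th coordinate gives
$$\int(\partial_yF)\,e^{-F}\,d\lambda=\int_{\{\lambda_y=0\}}e^{-F}\ge0 .$$
Since $\nabla G_j=S_j$ almost everywhere, this says that
$$\int\sum_{k\le t+1}\beta_{I_k}\big(v_{I_k}(y)-S_{I_k}(\lambda,y)\big)\,d\nu_{t+1}(\lambda)\le\frac1m\qquad\text{for every }y .$$
Take $y=Y$. Given $\omega$, the indices are exchangeable and $\nu_{t+1}$ is symmetric in them. All $t+1$ terms therefore have the same expectation, and
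$$\mathbb E\big[\beta_i(v_i(Y)-S_i(\lambda',Y))\big]\le m^{-2}.$$

Finally, $S_i(\lambda',Y)-S_i(\lambda_t,Y)$ vanishes off $A_t$. Given $\mathcal F_u$ and the auxiliary randomness, $Y$ has law $p_u$. By propriety, the conditional mean of this difference is at most $\mathbf 1_{A_t}B_i(p_u,\lambda_t)$. ∎

**The second bound.** Take all $\beta_j=1$ and $m\le t<T$. Note that $\mathbb E\,G_i(p_t)=\mathbb E\,S_i(\lambda_t,Y)+\mathbb E\,B_i(p_t,\lambda_t)$. The first inequality of (2), Lemma III.3 and (1) give
$$\begin{aligned}\eta&\le m^{-2}+\mathbb E\big[\mathbf 1_{A_t}B_i(p_{t+1},\lambda_t)-B_i(p_t,\lambda_t)\big]\\&\le m^{-2}+\mathbb E\big[\mathbf 1_{A_t}|p_{t+1}-p_t|\big]\le m^{-2}+\sqrt{2\Pr(A_t)\,e_t}.\end{aligned}$$
Moreover,
$$\Pr(A_t)=\mathbb E[1-W_{t+1}/W_t]\le\mathbb E\log(W_t/W_{t+1}).$$
By (3), these probabilities sum to at most $2K\log T$. Averaging over $t$ and applying Cauchy–Schwarz yields
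$$\eta\le \frac4{T^2}+\frac{4\sqrt{K\log K\log T}}{T}.$$

For an arbitrary $D$, the same proofs give the first two bounds for the average $\sum_jD_j\eta_j(D)$. Labels gathered for $T$ independent past tasks thus serve a new task from the same distribution, with no fixed point needed.

### E. Jensen Gaps on the Simplex

To go below $1/T$ we use the fact that one function $G$ scores all test inputs. Among many small distributions in the simplex, a convex function cannot have a large gap on a typical one while being almost affine on the others. The next lemma quantifies this, with an error term that does not depend on $G$.

**Lemma III.4 (Domination of Jensen gaps).** *Let $R\ge2$. Let $\mathcal P$ be a measure of mass at most 1 on the probability measures supported in a fixed finite subset of $\Delta_K$. There is a measurable function $\mathrm{err}\ge0$ with*
$$\int\mathrm{err}\,d\mathcal P\le CK^2\log^5(KR)\,R^{-1/(K-1)}$$
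*such that, for every such probability measure $\mu$ and every $S\in\mathcal S_K$,*
$$\Gamma(\mu;G)\le R\,\bar\Gamma+\mathrm{err}(\mu),\qquad\text{where }\ \bar\Gamma=\int\Gamma(\mu';G)\,d\mathcal P(\mu').$$

*Proof.* Put $d=K-1$ and
$$\psi(z,v)=\tfrac12\big(G(z+v)+G(z-v)\big)-G(z).$$
This is nonnegative and 2-Lipschitz in $z$. As a function of $v$ it is even, convex, 1-Lipschitz and zero at the origin.

*Step 1: reduction to second differences.* We construct a measure $\Pi_\mu$ on pairs $(z,v)$ with $z\in\Delta_K$ and $|v|\le1$. Its mass $H\le CK^2\log^2(KR)$ will not depend on $\mu$, and for all $G$,
$$\Gamma(\mu;G)\le\int\psi(z,v/K)\,d\Pi_\mu+\frac2R,\qquad\int\psi(z,v)\,d\Pi_\mu\le H\,\Gamma(\mu;G). \tag{4}$$

Let $\bar q_k$ be the mean of the first $2^k$ terms of an i.i.d. sequence from $\mu$, and let $w_k=\bar q_k-\bar q_{k+1}$. Both $\bar q_{k+1}\pm w_k$ have the law of $\bar q_k$, so
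$$\mathbb E\psi(\bar q_{k+1},w_k)=\mathbb EG(\bar q_k)-\mathbb EG(\bar q_{k+1}).$$
Also $\mathbb E|\bar q_k-\mathbb E\bar q_k|\le\sqrt{K2^{-k}}$. With $k_0=\lceil\log_2(KR^2)\rceil$, we obtain
$$\Gamma(\mu;G)-\frac1R\le\sum_{k<k_0}\mathbb E\psi(\bar q_{k+1},w_k)\le\Gamma(\mu;G). \tag{5}$$

Next take an independent walk with $t_0=0$ and $t_{l+1}=t_l\pm(1-t_l^2)/(2K)$, using fair signs. It is symmetric and stays in $(-1,1)$. We have
$$1-t_{l+1}^2=(1-t_l^2)(a\mp b),\qquad a=1-\frac{1-t_l^2}{4K^2},\quad b=\frac{t_l}K,$$
and
$$\Big(\frac{\sqrt{a+b}+\sqrt{a-b}}2\Big)^2=\frac{a+\sqrt{a^2-b^2}}2\le a-\frac{b^2}4=1-\frac1{4K^2}.$$
Hence $\mathbb E(1-|t_l|)\le\mathbb E\sqrt{1-t_l^2}\le e^{-l/(8K^2)}$. Let $l_0=\lceil8K^2\log(k_0R)\rceil$. For $|w|\le1$, telescoping $\mathbb EG(z+t_lw)$ gives
$$\sum_{l<l_0}\mathbb E\,\psi\Big(z+t_lw,\frac{1-t_l^2}{2K}w\Big)=\mathbb E\,\psi(z,|t_{l_0}|w)\ge\psi(z,w)-\frac1{k_0R}. \tag{6}$$

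Let $\Pi_\mu$ be the sum, over $k<k_0$ and $l<l_0$, of the laws of
$$\big(\bar q_{k+1}+t_lw_k,\ (1-t_l^2)w_k/2\big).$$
Its mass is $H=k_0l_0$. The first part of (4) follows from (5) and (6).

For the second part, observe that $\psi(z+tw,rw)\le2\psi(z,w)$ whenever $|t|+|r|\le1$. Indeed, after subtracting from $G$ a supporting affine function at $z$, the left side is at most $\max_\pm G(z\pm w)\le2\psi(z,w)$. Now use $|t|+(1-t^2)/2\le1$, (5) and $k_0\ge2$.

*Step 2: one cell.* Let $\Pi=H^{-1}\int\Pi_\mu\,d\mathcal P$ and $R'=R/H$. Then $|\Pi|\le1$ and $\int\psi\,d\Pi\le\bar\Gamma$. For a Borel cell $E\subset\Delta_K$ of diameter at most $h$, let $\Pi_E$ be the restriction of $\Pi$ to $z\in E$. Define the symmetric compact convex set
$$\mathcal K_E=\mathrm{cl}\Big\{\int f\,v\,d\Pi_E:\ |f|\le R',\ \int|f|\,d\Pi_E\le1\Big\},$$
where $f$ ranges over measurable real functions of $(z,v)$. Convexity and evenness in $v$, together with the Lipschitz bound in $z$, give
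$$\psi(z,w)\le R'\bar\Gamma+2h\qquad(z\in E,\ w\in\mathcal K_E). \tag{7}$$

Call $(z,v)$ with $z\in E$ *exceptional* if $v/K\notin\mathcal K_E$. We claim that these pairs have $\Pi_E$-mass at most $K/R'$.

Almost every $v$ lies in the span of $\mathcal K_E$. To see this, let a linear functional vanish on $\mathcal K_E$, and take $f$ to be a small multiple of its sign. By Auerbach's lemma, the span has a basis of at most $K$ vectors in $\mathcal K_E$ whose coordinate functionals $\chi$ satisfy $|\chi|\le1$ on $\mathcal K_E$.

Suppose $\{|\chi(v)|>1\}$ had mass $x\ge1/R'$. Then $f=x^{-1}\operatorname{sign}(\chi(v))\mathbf 1\{|\chi(v)|>1\}$ would give a point of $\mathcal K_E$ with $\chi>1$, which is impossible. So, outside a set of mass at most $K/R'$, all coordinates of $v$ lie in $[-1,1]$, and then $v/K\in\mathcal K_E$.

*Step 3: all scales.* We find a function $e(z,v)\ge0$, independent of $G$, with
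$$\psi(z,v/K)\le R'\bar\Gamma+e(z,v),\qquad \int e\,d\Pi\le Ch_*\log R,\qquad h_*:=9(K/R')^{1/d}.$$
If $h_*\ge1$, take $e=1$. Otherwise, for each dyadic $h\in[h_*,1]$, partition $\Delta_K$ into at most $(9/h)^d$ cells of diameter at most $h$, by the usual volume argument. The pairs exceptional at scale $h$ have mass at most $(h_*/h)^d\le h_*/h$.

Let $e=2h$ for the finest scale $h$ at which the pair is not exceptional, and let $e=2$ if there is no such scale. The bound on $\psi$ follows from (7). Moreover,
$$e\le4h_*+\sum_h4h\,\mathbf 1\{\text{exceptional at scale }h\}.$$
There are $O(\log R)$ scales, each contributing at most $4h_*$ to the integral.

Finally, put $\mathrm{err}(\mu)=\int e\,d\Pi_\mu+2/R$. The required inequality follows from (4), and $\int\mathrm{err}\,d\mathcal P\le CHh_*\log R+2/R$. Since $K^{1/d}\le2$, we have $h_*\le C\log^2(KR)R^{-1/d}$, which completes the proof. ∎

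### F. The Third Bound of Theorem III.2

The error in Lemma III.3 is confined to a rare event. We convert it into the Jensen gap of a measure of small mass, and then apply Lemma III.4.

Write $\lambda=\lambda_m$, $p=p_m$, $P=p_T$ and $i=I_{m+1}$. Let $\mathcal B$ be the $\sigma$-field generated by $\mathcal F_m$ and $\lambda$, and let $\mathbb E_j$ denote expectation given $i=j$. The index $i$ is independent of $\mathcal B$, and $\mathbb E_j[P|\mathcal B]=\mathbb E[P|\mathcal B]=p$. Put
$$\gamma(G)=\mathbb E[G(P)|\mathcal B]-G(p),\qquad\varphi_j=B_j(\cdot,\lambda).$$
Then $\mathbb E[\varphi_j(P)|\mathcal B]=\varphi_j(p)+\gamma(G_j)$. The weights $\beta$ are arbitrary until Step 4.

*Step 1: few runs reject.* Let $N$ count the runs $m+1,\dots,2m$ that reject $\lambda$. Given $\omega$ and $\lambda$, they reject independently, each with probability
$$\alpha(\lambda)=1-\sum_jD_je^{-\beta_jr_j(\lambda)}.$$
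Given $\omega$ alone, the density of $\lambda$ is at most $(m+1)^Ke^{-|\lambda|/m}(1-\alpha(\lambda))^m$, by (3). Since $(1+\alpha)(1-\alpha)\le1$,
$$\mathbb E\,2^N\le(m+1)^Km^K\le T^{2K}.$$

Set $N_0=6K\log_2T$ and $\delta=N_0/m$. Then $\Pr(N>N_0)\le T^{-8}$. Let $a$ be the indicator of $A_m\cap\{N\le N_0\}$. Both $P$ and $N$ are symmetric in the last $m$ runs, so
$$\mathbb E[a\,|\,\mathcal B,P]\le\delta. \tag{8}$$
The value of the pooled strategy for $S_j$ is $\mathbb E S_j(\lambda,Y)+\mathbb E\varphi_j(P)$. Lemma III.3 with $t=m$ and $u=T$ therefore gives
$$\eta\sum_jD_j\beta_j\le m^{-2}+T^{-8}+\sum_jD_j\beta_j\big(\mathbb E_j[a\varphi_j(P)]-\mathbb E\varphi_j(P)\big). \tag{9}$$

*Step 2: passing to Jensen gaps.* Condition on $\mathcal B$, and consider the symmetric polytope
$$\mathcal Z=\{\mathbb E[f(P)P\,|\,\mathcal B]:|f|\le1\}.$$
It defines a norm on its span, and its support function is $w\mapsto\mathbb E[|\langle w,P\rangle|\,|\,\mathcal B]$. The vector $b_j=\mathbb E_j[aP|\mathcal B]$ lies in this span because $D_j>0$. Put $s_j=\min\{1,\|b_j\|_{\mathcal Z}\}$. We claim that
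$$\sum_jD_js_j\le K\delta. \tag{10}$$

By duality, choose $w_j$ with $\langle w_j,b_j\rangle=\|b_j\|_{\mathcal Z}$ and $\mathbb E[|\langle w_j,P\rangle|\,|\,\mathcal B]\le1$. The matrix $(D_k\langle w_j,b_k\rangle)_{j,k}$ has rank at most $K$. By (8), its absolute row sums are at most $\delta$. It thus has at most $K$ nonzero eigenvalues, each of modulus at most $\delta$. Its trace is $\sum_jD_j\|b_j\|_{\mathcal Z}$, which proves (10).

Define $\xi=s_i+(1-s_i)a$ and the measures
$$M_j(\cdot)=\mathbb E_j[\xi\mathbf 1\{P\in\cdot\}\,|\,\mathcal B].$$
Write $s=s_j$. Since $\xi\ge a$,
$$\mathbb E_j[a\varphi_j(P)|\mathcal B]\le\int\varphi_j\,dM_j=\Gamma(M_j;G_j)+\varphi_j\big(sp+(1-s)b_j\big).$$
The last term is at most $\varphi_j(p)+\gamma(G_j)/2$. This is clear if $s=1$. If $s<1$, then $b_j=s\,\mathbb E[f(P)P|\mathcal B]$ for some $|f|\le1$, and
$$sp+(1-s)b_j=s^2p+s(1-s)\,\mathbb E[(1+f(P))P\,|\,\mathcal B].$$
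Sublinearity and nonnegativity bound $\varphi_j$ at this point by
$$(2s-s^2)\varphi_j(p)+2s(1-s)\gamma(G_j)\le\varphi_j(p)+\tfrac12\gamma(G_j).$$
Taking expectations,
$$\mathbb E_j[a\varphi_j(P)]-\mathbb E\varphi_j(P)\le\mathbb E\,\Gamma(M_j;G_j)-\tfrac12\mathbb E\,\gamma(G_j). \tag{11}$$

*Step 3: the average gap is small.* Put $\tau=4K\delta$. We show that, for every $S\in\mathcal S_K$,
$$\sum_jD_j\,\mathbb E\,\Gamma(M_j;G)\le\tau\,\mathbb E\,\gamma(G)+T^{-8}. \tag{12}$$
Let $\varphi=B(\cdot,p)$, so that $\mathbb E\varphi(P)=\mathbb E\gamma(G)$. The left side of (12) is at most $\mathbb E[(a+s_i)\varphi(P)]$. By (8), the part with $a$ is at most $\delta\,\mathbb E\gamma(G)$.

By symmetry, the part with $s_i$ equals $m^{-1}\mathbb E[\Sigma\,\varphi(P)]$, where $\Sigma=\sum_{u>m}s_{I_u}$. Given $\mathcal B$, this is a sum of independent $[0,1]$ variables, with total mean at most $KN_0$ by (10). Chernoff's bound gives $\Pr(\Sigma>3KN_0)\le e^{-KN_0}\le T^{-8}$. This part is therefore at most $3K\delta\,\mathbb E\gamma(G)+T^{-8}$, which proves (12).

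*Step 4: choosing the weights.* Let
$$\ell_j(\beta)=\mathbb E|M_j|=\mathbb E[s_j+(1-s_j)|b_j|].$$
By (8) and (10), $\sum_jD_j\ell_j\le(K+1)\delta\le\tau/2$. If $\beta_j=0$, then $b_j=0$ and so $\ell_j=0$.

Each $\ell_j$ is continuous in $\beta$. Indeed, $\mathcal Z$ depends on neither $\beta$ nor $\lambda$. For a fixed history and fixed $\lambda$, both $b_j$ and the density of $\nu_m$ are continuous in $\beta$. That density is dominated by $(m+1)^Ke^{-|\lambda|/m}$.

Brouwer's theorem now gives a fixed point of
$$\beta_j\mapsto\min\{1,\max\{0,\beta_j+\tau-\ell_j(\beta)\}\}.$$
At this point $\ell_j>\tau$ would force $\beta_j=0$, and hence $\ell_j=0$, a contradiction. Also, $\ell_j<\tau$ forces $\beta_j=1$. By Markov's inequality,
$$\ell_j\le\tau\ \text{ for all }j,\qquad\sum_jD_j\beta_j\ge\tfrac12. \tag{13}$$

*Step 5: conclusion.* We have $\tau=48K^2(\log_2T)/T$. If $\tau>1/4$, the third bound is trivial for large $C$, since $\eta\le1$.

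Otherwise let $\mu_j=M_j/|M_j|$, omitting zero measures. Apply Lemma III.4 with
$$R=\frac1{2\tau},\qquad\mathcal P(\cdot)=\frac1\tau\sum_jD_j\,\mathbb E\big[|M_j|\,\mathbf 1\{\mu_j\in\cdot\}\big].$$
This $\mathcal P$ has mass at most $1/2$. By (12), $\bar\Gamma\le\mathbb E\gamma(G)+T^{-7}$ for every $G$. Since $\ell_jR\le1/2$,
$$\mathbb E\,\Gamma(M_j;G_j)\le\tfrac12\mathbb E\,\gamma(G_j)+T^{-7}+\mathbb E\big[|M_j|\,\mathrm{err}(\mu_j)\big].$$
Insert this into (11), where the terms in $\gamma(G_j)$ cancel. Then (9) and (13) give
$$\frac\eta2\le m^{-2}+2T^{-7}+\tau\int\mathrm{err}\,d\mathcal P\le CK^2(\log^5T)\,\tau^{K/(K-1)}\le\frac{CK^4\log^7T}{T^{K/(K-1)}}.$$
This completes the proof of Theorem III.2. ∎

## IV. Lower Bounds

We use two constructions. Each has *target* inputs, on which $p(x')$ is uniform, and *auxiliary* inputs. Both kinds may be queried. By duplicating the targets, one can make $p(x')$ uniform on the whole pool at an arbitrarily small change in all values.

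In both constructions $\theta$ is a list of independent fair signs. Each label either depends on only one sign, or takes at most two values given randomness independent of $\theta$. It therefore carries at most $\log2$ nats about $\theta$. Write $\bar\sigma=\mathbb E[\sigma|L]$ for a sign $\sigma$. For any strategy with budget $b$, Pinsker's inequality and independence give
$$\sum_\sigma\mathbb E\,\bar\sigma^2\le2\sum_\sigma I(\sigma;L)\le2I(\theta;L)\le2b. \tag{14}$$

We also use a simple way to build scores. Let $g$ be a maximum of finitely many affine functions, each bounded by $M$ in absolute value on $\Delta_K$. Then $G=\frac12+\frac g{2M}$ belongs to a score in $\mathcal S_K$.

### A. Few Classes

**Lemma IV.1.** *Let $N\ge2$ be an integer, $h=N^{-1/(K-1)}/(2K)$ and $\Lambda=3+\log(1/h)$. For every $n$ there is a $K$-class problem in which every strategy with budget $Nn/8$ falls short of $\mathrm{OPT}_S(n)$, for some $S\in\mathcal S_K$, by at least*
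$$\frac{N^{-K/(K-1)}}{96K\Lambda^2}.$$

*Proof.* Let $\|\cdot\|$ be the Euclidean norm. The simplex contains the $(K-1)$-dimensional ball of radius $1/K$ about its center. By volume, the concentric ball of half that radius contains points $z_1,\dots,z_N$ at mutual distances at least $h$.

Let $\rho=h/(6\Lambda)$, and let $w$ be a unit vector parallel to the simplex. For $j\le N$ and $l\le n$, target $(j,l)$ has label distribution $z_j+\rho\sigma_{jl}w$. An auxiliary input reveals $\sigma_{jl}$.

Fix $j$, and use coordinates $x=q-z_j$. For each offset $z=z_{j'}-z_j$ with $j'\ne j$, put $r=\|z\|\in[h,1]$ and
$$f_z(x)=\big(3+\log(r/h)\big)\langle z/r,x\rangle-r .$$
Define $g_j(x)=\max\{|\langle w,x\rangle|,\ \max_zf_z(x)\}$. We claim that $g_j=|\langle w,x\rangle|$ within distance $\rho$ of $0$, and that $g_j=f_z$ within distance $\rho$ of $z$.

Near $0$ we have $f_z\le\Lambda\rho-h<0$. Near $z$ we have $f_z\ge2r-h/6\ge r+\rho\ge|\langle w,x\rangle|$. It remains to compare $f_z$ with $f_{z'}$ for another offset $z'$. Let $r'=\|z'\|$, let $\bar r=\max(r,r')$, and let $\phi$ be the angle between $z$ and $z'$. Then
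$$\begin{aligned}f_z(z)-f_{z'}(z)&=\Big(r\log\frac r{r'}-r+r'\Big)+\Big(3+\log\frac{r'}h\Big)r(1-\cos\phi)\\&\ge\frac{(r-r')^2+2rr'(1-\cos\phi)}{2\bar r}=\frac{\|z-z'\|^2}{2\bar r}.\end{aligned}$$
On the other hand,
$$\|\nabla f_z-\nabla f_{z'}\|\le\Lambda\Big\|\frac zr-\frac{z'}{r'}\Big\|+\Big|\log\frac r{r'}\Big|\le\frac{3\Lambda\|z-z'\|}{\bar r}.$$
Here we used $\log(1/t)\le(1+\log(1/t))(1-t)$ with $t=\min(r,r')/\bar r\in[h,1]$. Since $3\Lambda\rho=h/2\le\|z-z'\|/2$, the claim follows.

All the affine pieces are bounded by $2\Lambda$ on the simplex, so $G_j=\frac12+g_j/(4\Lambda)$ is admissible. It is affine on the possible posteriors of every target outside group $j$. The gain of a strategy over using no labels is therefore
$$\frac{\rho}{4\Lambda Nn}\sum_l\mathbb E|\bar\sigma_{jl}|.$$
With $n$ auxiliary labels this gain equals $\rho/(4\Lambda N)$. With budget $Nn/8$, (14) shows that $\mathbb E|\bar\sigma_{jl}|$ averages at most $1/2$ over $(j,l)$. Some $j$ thus has a shortfall of at least $\rho/(8\Lambda N)$, which is the stated quantity. ∎

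### B. Many Classes

**Lemma IV.2.** *Let $k$ be a power of two, and let $k',N$ be positive integers with $2k+2k'\le K$ and $N\le e^{k'/8}$. For every $n$ there is a $K$-class problem in which every strategy with budget $Nkn/24$ falls short of $\mathrm{OPT}_S(n)$, for some $S\in\mathcal S_K$, by at least $1/(56N\sqrt k)$.*

*Proof.* Let $H$ be a $k\times k$ Hadamard matrix. By the Gilbert–Varshamov bound, there are words $z_1,\dots,z_N\in\{\pm1\}^{k'}$ at mutual Hamming distance at least $k'/4$. Use $2k$ *signal* classes $(b,\pm)$ and $2k'$ separate *tag* classes $(b',\pm)$.

For $j\le N$ and $l\le n$, target $(j,l)$ has hidden signs $\sigma^{jl}\in\{\pm1\}^k$. With probability $1/2$, its label is the signal class $(b,\sigma^{jl}_b)$ for a uniform $b$. Otherwise it is the tag class $(b',z_{j,b'})$ for a uniform $b'$. For each $a\le k$, an auxiliary input reveals whether $(H\sigma^{jl})_a\ge0$.

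For each pair $(j,a)$, consider three actions. The first pays $0$. The other two pay $H_{ab}s$ and $-H_{ab}s$, respectively, on signal class $(b,s)$. Both pay $-4$ on tags that disagree with $z_j$, and $0$ on the remaining classes.

Outside group $j$, the expected payoff of these two actions is always at most $\frac12-\frac12\cdot4\cdot\frac14=0$. With $M=4$, the resulting score therefore has value
$$\frac12+\frac1{16kNn}\sum_l\mathbb E\big|(H\bar\sigma^{jl})_a\big| .$$

With $n$ auxiliary labels, each summand equals $\mathbb E|(H\sigma^{jl})_a|$. This is at least $\sqrt{k/3}$, by Hölder's inequality and the fourth moment bound $3k^2$.

With budget $Nkn/24$, orthogonality of $H$ and (14) show that $\mathbb E(H\bar\sigma^{jl})_a^2$ averages at most $k/12$ over $(j,l,a)$. Some $(j,a)$ thus has a shortfall of at least $\sqrt{k/12}/(16kN)\ge1/(56N\sqrt k)$. ∎

### C. Proof of the Lower Bound in Theorem III.1

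Suppose $K\ge40\log(1/\varepsilon)$. Take $k'=\lfloor K/4\rfloor$. Let $k$ be the largest power of two not exceeding $\min\{K/4,(60\varepsilon)^{-2}\}$, and let $N=\lfloor1/(60\varepsilon\sqrt k)\rfloor$. Lemma IV.2 applies and its shortfall exceeds $\varepsilon$. Hence
$$\kappa_n\ge Nk/24\ge c\min\{\sqrt K/\varepsilon,\ \varepsilon^{-2}\}\ge c\kappa^*.$$

Otherwise apply Lemma IV.1 with $N=\lfloor c\,(\varepsilon\log^3(1/\varepsilon))^{-(1-1/K)}\rfloor$. For small $\varepsilon$ we have $N\ge2$ and $K\Lambda^2\le C\log^3(1/\varepsilon)$, so the shortfall exceeds $\varepsilon$ when $c$ is small. Since $\sqrt K\le C\log(1/\varepsilon)$, we obtain $\kappa_n\ge N/8\ge c\kappa^*/\log^4(1/\varepsilon)$. ∎

## V. Sampling Behaviour of a Single Score

One might hope that a good general-purpose score makes pooling unnecessary. The next result shows that none does in the worst case. Here BEMPS means the one-label-at-a-time rule with exact expectations. The acquisition score may be unbounded, so CoreLog is covered.

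**Theorem V.1 (Single scores pay quadratically).** *Fix $K\ge2$ and a strictly proper score $S$ whose function $G$ is finite on the interior of $\Delta_K$. There is $c_S>0$ such that, for all sufficiently small $\varepsilon$ and all $n$, some $K$-class problem has the following property. For every budget $b\le c_Sn/\varepsilon^2$, neither BEMPS with $S$ nor any strategy attaining $\mathrm{OPT}_S(b)$ with that budget is $(n,\varepsilon)$-universal.*

*Proof.* For $|t|\le1$, let $q(t)$ be the uniform distribution with $t/(2K)$ added to its first coordinate and subtracted from its second. The function $g(t)=G(q(t))$ is strictly convex, so
$$a:=\tfrac12\big(g(-1)+g(0)\big)-g(-\tfrac12)>0.$$
A convex function is twice differentiable almost everywhere. Hence there are $t_0\in(0,1)$ and $A>0$ such that, for all small $r$,
$$\tfrac12\big(g(t_0+r)+g(t_0-r)\big)-g(t_0)\le Ar^2.$$

Put $r=9K\varepsilon$ and $M=\lfloor a/(2Ar^2)\rfloor$. Take $n$ *subtle* targets with label distributions $q(t_0+r\sigma)$, and $Mn$ *decoy* targets with label distributions $q((\sigma-1)/2)$. Each kind has total mass $1/2$, spread uniformly. Every target has its own fair sign and an auxiliary input that reveals it.

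Revealing a decoy sign gains $a/(2Mn)$. Revealing a subtle sign gains at most $Ar^2/(2n)$, which is smaller. During the first $Mn$ steps an untouched decoy is always available, so BEMPS never queries an input that depends on a subtle sign.

The same holds for an optimal strategy with budget $b\le Mn$. The event that a given sign is ever queried is independent of that sign. Its contribution to the gain is thus at most the probability of this event times the gain from revealing it. These probabilities sum to at most $b$. So the optimal gain $ba/(2Mn)$ is attained only if no subtle sign is queried.

Now evaluate with $G'(q)=\frac12+\frac12|q_1-q(t_0)_1|$. This function is affine on the decoys' possible posteriors, so the strategies above gain nothing. Revealing the $n$ subtle signs gains $r/(8K)>\varepsilon$. ∎

For two classes, this contrasts a factor $\Omega(\varepsilon^{-2})$ for any fixed strictly proper score with $\tilde O(\varepsilon^{-1/2})$ for Algorithm 1. Averaging several scores inside one acquisition function does not help, because the average is again a single score.

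## VI. Conclusion

We determined, up to polylogarithmic factors, the worst-case number of labels needed to serve all bounded proper scores as well as tailored acquisition serves each. Tailoring can save a factor polynomial in $1/\varepsilon$. The saving is bounded independently of the model and the pool, and for fixed $K$ it is sublinear in $1/\varepsilon$. Pooling runs with randomly drawn scores attains the optimal factor up to logarithms, while for fixed $K$ no single strictly proper score does.

The guarantees are in expectation, under a correctly specified prior and exact posterior prediction. The distribution $D$ that protects every score comes from a fixed-point argument, and we do not give an efficient way to compute it. Finding one, and determining the logarithmic factors, remain open.
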